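# Uniform blind extraction of sources with exponential tails at any fixed SINR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cumulants remove the bias that Gaussian noise causes in blind source separation, but the known finite-sample guarantees deteriorate with the conditioning of the mixture. We show that this dependence can be eliminated when the sources are real, independent and have uniformly exponential tails. Let ρ be a lower bound on the squared correlation between a wanted source and its best linear estimate. From independent observations on M sensors, a cumulant-based algorithm approximates this estimate, to any fixed accuracy, for every such source whose distribution is at a fixed distance from the Gaussian. Each filter that it returns corresponds to an actual source. The mixing matrix, the number of sources and the noise covariance are arbitrary. The number of observations and operations is at most $CM^{O(\rho^{-1}\log^2(2/\rho))}$. The exponent does not depend on the accuracy, whereas the constant C does and is not explicit. The logarithm disappears if the wanted sources have Gaussian-type tails. Conversely, cumulants of order proportional to 1/ρ are necessary, and an exponent of this order is necessary for statistical query algorithms.

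## 1. Introduction

An array of M sensors that receives N signals in noise provides the vector

$$\mathbf x=\mathbf{As}+\mathbf e=\sum_{j=1}^N\mathbf a_js_j+\mathbf e. \tag{1}$$

The sources $s_j$ are real and independent, with zero mean and unit variance. The noise $\mathbf e$ is Gaussian, centered and independent of them. We assume that $\mathbf R=E[\mathbf{xx}^T]$ is invertible, since otherwise redundant sensors can be discarded. A receiver that knows $\mathbf a_j$ can form the linear minimum mean square error (MMSE) estimate of $s_j$. Scaled to unit variance, it is

$$\hat s_j=\rho_j^{-1/2}\,\mathbf a_j^T\mathbf R^{-1}\mathbf x,\qquad \rho_j=\mathbf a_j^T\mathbf R^{-1}\mathbf a_j. \tag{2}$$

Here $\rho_j$ is the squared correlation between $s_j$ and $\hat s_j$, and $\rho_j/(1-\rho_j)$ is the largest signal to interference plus noise ratio (SINR) of a linear filter. Note that $\sum_j\rho_j\le M$. A blind receiver has to approximate (2) from independent observations of $\mathbf x$ alone.

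For invertible mixtures without noise, equivariant algorithms have *uniform performance*: their accuracy does not depend on $\mathbf A$ [3]. Cruces, Castedo and Cichocki [4] used higher order cumulants to keep equivariance in correlated Gaussian noise, for sources of either kurtosis sign, and derived the MMSE system from the resulting separator. Their equivariance is asymptotic. It does not say whether one sample size can serve for all mixtures and all noises.

Later work gave polynomial bounds for noisy separation [1,2], in terms of the smallest singular value of $\mathbf A$ and the noise level. Voss, Belkin and Rademacher [16] recover the SINR-optimal filters when the columns are linearly independent. More sources than sensors are allowed in [5,9]. The finite-sample bounds of [9] depend on the smallest singular value of a Khatri–Rao power of $\mathbf A$. Regalia and Mboup [15] relate the extrema of cumulant criteria to mean square error measures when perfect separation is impossible. For finitely many sources, the exact distribution of $\mathbf x$ determines the directions of the non-Gaussian ones [11]; see also [17].

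Singular values describe the whole mixture. Two nearly collinear interferers, or one powerful jammer, can make these bounds arbitrarily large while hardly affecting the SINR of the wanted source. The closest result without a separation hypothesis is due to Ma, Shi and Steurer [13, Theorem 1.6]. They recover unit vectors with bounded $\|\sum_j\mathbf a_j\mathbf a_j^T\|$, to fixed accuracy, from a tensor close to $\sum_j\mathbf a_j^{\otimes p}$. A cumulant tensor is not of this form. Its weights have unknown signs and sizes, and at low orders it may contain no information on the directions [18].

We prove that, for sources with exponential tails, the SINR of the wanted source is the only property of the mixture and the noise that has to be controlled. Any fixed positive SINR suffices. The main ingredient is an identifiability theorem that is uniform in the number of sources and whose conclusion does not weaken with the dimension. In exchange for this uniformity, we do not obtain the polynomial dependence on the accuracy that [1,2,9] provide for well-conditioned mixtures.

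Section 2 states the main result and Section 3 proves the identifiability theorem. Sections 4 and 5 construct and analyze the algorithm. Section 6 gives the lower bounds and Section 7 concludes. Auxiliary estimates are proved in the appendices.

We write $\kappa_p(y)$ for the cumulant of order p, and

$$\phi_y(z)=E[e^{zy}],\qquad \psi_y=\log\phi_y,\qquad f_y(t)=-\log|\phi_y(\mathrm it)|\ge0 .$$

For the source $s_i$ these become $\phi_i,\psi_i,f_i$. We put $\bar{\mathbf a}_j=\mathbf a_j/\|\mathbf a_j\|$ and denote the orthogonal projection onto V by $\Pi_V$. Matrix norms are spectral norms. Costs refer to real arithmetic, with Gaussian random numbers available and $O(M^3)$ operations per symmetric eigendecomposition.

## 2. Uniform extraction in noise

For $K\ge1$, let $\mathcal S_K$ be the class of distributions with zero mean, unit variance and $E[e^{|s|/K}]\le2$. For suitable K it contains any given bounded source and all the log-concave ones, such as the Laplacian. Let $\nu(s)$ be the Kolmogorov distance between s and a standard Gaussian variable. We say that a filter $\mathbf b$ *ε-extracts* $s_j$ if $E[(\mathbf b^T\mathbf x\pm\hat s_j)^2]\le\varepsilon^2$ for one of the two signs.

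**Theorem 1.** *Fix $K\ge1$ and $\nu_0,\rho,\varepsilon\in(0,1)$. There are a constant $C_0=C_0(K,\nu_0)$, constants $C,\eta>0$ depending on the four parameters, and a randomized algorithm with the following property. For every model (1) with $M\ge2$ and all sources in $\mathcal S_K$, it uses at most*

$$C\,M^{C_0\rho^{-1}\log^2(2/\rho)} \tag{3}$$

*observations and operations. With probability at least 0.9, it returns a list of filters such that:*

*(a) every source with $\rho_j\ge\rho$ and $\nu(s_j)\ge\nu_0$ is ε-extracted by some filter;*

*(b) the filters ε-extract distinct sources, each with $\rho_j\ge\eta$ and $\nu(s_j)\ge\eta$. In particular, there are at most $M/\eta$ filters.*

*If (a) is required only for those sources that also satisfy $\phi_j(t)\le e^{K^2t^2}$ for all real t, the exponent in (3) can be replaced by $C_0/\rho$.*

We call the sources in (a) *wanted*. The other sources may be weak, nearly Gaussian, arbitrarily numerous and arbitrarily close in direction to a wanted one. Suppose instead that all sources are wanted and that $E[(\hat s_i\pm\hat s_j)^2]>4\varepsilon^2$ for $i\ne j$ and both signs. Then the list has exactly N filters, and it approximates the MMSE separating system up to order and scaling.

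### 2.1. Normalized models

The class $\mathcal S_K$ is weakly compact. On it, ν and the cumulants are continuous, and weak convergence implies locally uniform convergence of $\phi_s$ in $|\operatorname{Re}z|<1/K$. The power series gives $|\phi_s(z)-1|\le K^2|z|^2$ for $|z|\le1/K$. Hence, with $D=2K$,

$$|\psi_s(z)|\le \tfrac12D^2|z|^2\quad(|z|\le1/D),\qquad |\kappa_p(s)|\le p!\,D^p. \tag{4}$$

We use Cramér's theorem: if a sum of two independent variables is Gaussian, both are Gaussian [12].

Replacing pairs of observations by $(\mathbf x-\mathbf x')/\sqrt2$ preserves $\mathbf A$ and $\mathbf R$, and gives symmetric sources in $\mathcal S_{2K}$. It also preserves the bound $\phi_j(t)\le e^{K^2t^2}$. By Cramér's theorem and compactness, ν is bounded away from zero before this operation if and only if it is so afterwards. After changing K and $\nu_0$, we may therefore assume that the sources are symmetric.

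We call a model *normalized* if its sources are symmetric and in $\mathcal S_K$, and $\mathbf R\preceq\mathbf I$. Here $\mathbf R$ may be singular. Then

$$\sum_i\mathbf a_i\mathbf a_i^T\preceq\mathbf I,\qquad \Big\|\sum_i\beta_i\mathbf a_i\mathbf a_i^T\Big\|\le\max_i|\beta_i|\quad\text{for all real }\beta_i. \tag{5}$$

Its cumulant tensor of order $p\ge3$ is $\sum_i\kappa_p(s_i)\mathbf a_i^{\otimes p}$, which vanishes for odd p.

## 3. Identifiability of the source directions

Let $\mathbf u$ be the first coordinate vector of $\mathbb R^d$. We describe a column by its components along $\mathbf u$ and across it,

$$g_i=|\mathbf a_i^T\mathbf u|,\qquad h_i=(\|\mathbf a_i\|^2-g_i^2)^{1/2}.$$

The next theorem says that a source cannot be imitated by sources from other directions, however many there are. It is essential that η does not depend on d.

**Theorem 2.** *Given K and $\nu_0,\rho,\varepsilon\in(0,1)$, there is $\eta>0$ such that for every d there are $P_d$ and $\delta_d>0$ with the following property. Consider two normalized models in $\mathbb R^d$ whose cumulants of orders $4,\dots,P_d$ differ entrywise by at most $\delta_d$. Suppose that the first has a source with $\nu(s_o)\ge\nu_0$, $g_o^2\ge\rho/4$ and $h_o=0$. Then the second has a source with*

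$$\nu(s_i)>\eta,\qquad g_i>\eta,\qquad h_i<\varepsilon g_i. \tag{6}$$

The classical argument [11] eliminates the other directions one at a time, and so requires their number to be finite. The extensions of the Darmois–Skitovich theorem to infinite sums restrict the ratios of the coefficients [10]. We will eliminate the strong sources and only attenuate the remaining ones. This is done twice, first on the real axis and then on the imaginary axis.

**Proof.** *Step 1: an exact identity.* Suppose that the theorem is false. Then for every n there is a dimension $d_n$ in which it fails with $\eta=1/n$, whatever $P_d$ and $\delta_d$ are.

Fix n and take counterexamples with $P_d\to\infty$ and $\delta_d\to0$. Order their columns by decreasing norm and pad with zeros, so that $\|\mathbf a_i\|^2\le d_n/i$. Along a subsequence all the columns and source distributions converge. The tensors of order $p\ge4$ converge too, because their terms are $O(i^{-2})$.

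We obtain two countable families that satisfy (5) and have the same tensors of all orders $p\ge4$. The first retains the distinguished source, and the second has no source satisfying (6). We mark the second with a tilde.

Omit the terms with $g_i=0$. For $0<\tau\le1$ and a nonzero real polynomial $q(c)$ divisible by $c^2$, define

$$\ell_i^2=g_i^2+\tau^2h_i^2\le1,\qquad c_i=\frac{g_i^2}{\ell_i^2},\qquad F(t)=\sum_iq(c_i)f_i(\ell_it).$$

We claim that

$$F-\tilde F=Q\quad\text{a.e. on }\mathbb R,\quad\text{for an even polynomial } Q \text{ with }\deg Q<2\deg q. \tag{7}$$

For even $p\ge2\deg q$, the quantity $q(c_i)\ell_i^p$ is a homogeneous polynomial of degree p in $\mathbf a_i$ that vanishes when $g_i=0$. Thus $\sum_iq(c_i)\ell_i^p\kappa_p(s_i)$ is the same for both families. It follows that, near the origin,

$$\sum_iq(c_i)\psi_i(\ell_iz)-\sum_iq(\tilde c_i)\tilde\psi_i(\tilde\ell_iz)=-Q(\mathrm iz) \tag{8}$$

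with Q as in (7). Since $\sum_i\ell_i^2\le d_n$, (4) shows that $\sum_iq(c_i)\log|\phi_i(\ell_iz)|$ is harmonic in the strip $|\operatorname{Re}z|<1/D$, apart from a locally finite set of points. The same holds for the second family. The real part of (8) therefore extends to this punctured strip, which proves (7).

*Step 2: removal of the dimension.* Keep only the triples $(s_i,g_i,h_i)$ and order them by decreasing $g_i$. Since $\sum_i g_i^2\le1$, we have $g_i^2\le1/i$. Let $n\to\infty$ along a subsequence on which all the triples converge.

To pass to the limit in (7), subtract $\ell_i^2t^2/2$ from $f_i(\ell_it)$. This changes only the quadratic coefficient of Q. For every T,

$$\int_{-T}^T\big|f_i(\ell_it)-\tfrac12\ell_i^2t^2\big|\,dt\le C_T\,\ell_i^4 .$$

This follows from (4) and symmetry if $\ell_iT\le1/D$, and from (A.2) otherwise. As $|q(c)|\le C_qc^2$ on $[0,1]$, the ith term of the series has norm $O(g_i^4)=O(i^{-2})$ in $L^1[-T,T]$, uniformly in n.

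Each term converges in this space. If $g_i\to0$ this follows from the same bound. Otherwise $\phi_i(\ell_iz)$ converges uniformly near the segment $[-\mathrm iT,\mathrm iT]$, and we can factor out its zeros by Hurwitz's theorem. Polynomials of bounded degree form a closed subspace. Hence (7) holds for the limit families, for all q and τ, and by analyticity so does (8).

Delete the Gaussian sources of the second family, which again changes only a quadratic coefficient. All its remaining terms satisfy $\tilde h_i\ge\varepsilon\tilde g_i$. The first family still contains a non-Gaussian $s_o$ with $g_o>0$ and $h_o=0$. We will show that this is impossible. From now on C depends only on K and ε.

*Step 3: growth on the real axis.* Let I be the set of terms of the first family with $h_i\le\varepsilon g_i/2$. We claim that

$$\sum_{i\in I}\psi_i(g_ix)\le e^{Cx^3},\qquad x\ge1. \tag{9}$$

Take $\tau=1/(4Dx)$. Call a term of either family *distant* if $h_i\ge\varepsilon g_i$. Let J be the set of distant terms with $g_i>\tau$, and put

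$$q(c)=c^2\prod_{j\in J}(c-c_j)^2,\qquad k=\deg q\le2+4\tau^{-2}.$$

We have $0\le q(c)\le c$ on $[0,1]$. For $i\in I$ and $j\in J$,

$$c_i-c_j\ge\frac1{1+\tau^2\varepsilon^2/4}-\frac1{1+\tau^2\varepsilon^2}\ge\frac{\tau^2\varepsilon^2}4 .$$

Thus $q(c_i)\ge(\tau\varepsilon/2)^{2k}$ on I.

Let $\Psi(z)$ be the sum of $q(c_i)\psi_i(\ell_iz)$ over the terms that are not distant. They all belong to the first family, and they satisfy $\ell_i\le\sqrt2g_i$. By (8),

$$\Psi(z)=-Q(\mathrm iz)+Z(z),$$

where Z is a signed sum over the distant terms outside J. These have $\ell_i\le\sqrt2\tau$. Since $q(c_i)\ell_i^2\le g_i^2$, (4) shows that Z is analytic in $|z|<2x$, with $|Z(z)|\le D^2|z|^2$.

On $|z|\le1/D$ we also have $|\Psi|\le1/2$, so that $|Q|\le2$ there. The maximum principle gives $|Q(\mathrm ix)|\le2(Dx)^{2k}$. By Lemma A.2, the series defining Ψ converges at x and equals the continuation of Ψ. Each $\psi_i$ is nonnegative and increasing on $[0,\infty)$, and $g_i\le\ell_i$. Therefore

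$$\sum_{i\in I}\psi_i(g_ix)\le\Big(\frac2{\tau\varepsilon}\Big)^{2k}\big(2(Dx)^{2k}+D^2x^2\big).$$

Since $k\le Cx^2$, this proves (9).

*Step 4: attenuation on the imaginary axis.* Now fix any $\tau\in(0,1]$ and put $\omega=\tau^2\varepsilon^2/8$. Every term outside I, in either family, has $1-c_i\ge\omega$. Let J be the finite set of these terms with $g_i>\tau\omega$. Define

$$q_k(c)=c^{k+2}\prod_{j\in J}\Big(\frac{c-c_j}{1-c_j}\Big)^2,\qquad T_k=\frac{k}{6\pi D\tau},$$

and let $Q_k$ be the corresponding polynomial in (7). Note that $q_k(1)=1$ and $0\le q_k(c)\le C_\tau c^{k+2}$ on $[0,1]$.

The terms outside $I\cup J$ satisfy

$$\ell_i\le3\tau(1-c_i). \tag{10}$$

Indeed, if $c_i\ge1/2$ then $\ell_i\le\sqrt2g_i\le\sqrt2\tau\omega$. If $c_i<1/2$ then $\ell_i^2=\tau^2h_i^2/(1-c_i)\le2\tau^2$.

By (10), $c_i^ke^{\pi D\ell_iT_k}\le e^{-k(1-c_i)/2}\le e^{-k\omega/2}$. Using (A.2) and $c_i\ell_i^2=g_i^2$, the total norm of these terms in $L^1[-T_k,T_k]$ is at most $C_\tau T_k^3e^{-k\omega/2}$. This is bounded in k. The terms in J vanish.

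For the terms in I we have $\ell_i\le2g_i$. Applying (A.1) with $\Delta=T^{1/4}$, and then (9), gives

$$\int_{-T}^T\sum_{i\in I}f_i(\ell_it)\,dt\le e^{CT^{3/4}},\qquad T\ge1.$$

Consequently the polynomial $S_k(t)=\int_0^tQ_k$ satisfies $|S_k(t)|\le C_\tau e^{C|t|^{3/4}}$ for $|t|\le T_k$.

For large k its degree is at most 3k. Outside this interval, Chebyshev's bound for polynomials gives $|S_k(t)|\le(2|t|/T_k)^{3k}\max_{[-T_k,T_k]}|S_k|$. Hence, for a suitable $C'$, the function

$$S_k(z)\,(1-2\mathrm iz/T_k)^{-3k}\exp\big(-C'(-\mathrm iz)^{3/4}\big)$$

has modulus at most $C_\tau$ on the real axis. It is bounded and analytic in the upper half-plane, so the same bound holds there. Since $S_k$ is real, we obtain for all complex z

$$|S_k(z)|\le C_\tau\exp\big(C'|z|^{3/4}+36\pi D\tau|z|\big). \tag{11}$$

Let $X=\sum_{h_i=0}g_is_i$, where the sum is over the first family and the summands are independent. Since $q_k(c)\to0$ for $0\le c<1$, dominated convergence gives $Q_k(t)\to f_X(t)=-\psi_X(\mathrm it)$ for small real t. By (11) and Montel's theorem, $\psi_X$ extends to an entire function of exponential type at most $36\pi D\tau$.

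The variable X does not depend on τ, so this type is zero. The moment series of X then converges everywhere, and $\phi_X=e^{\psi_X}$ has no zeros. Lemma A.3 with $L\to\infty$ shows that X is Gaussian. By Cramér's theorem $s_o$ is Gaussian, a contradiction. ∎

## 4. The extraction algorithm

Theorem 2 lets us test a proposed direction, so it remains to generate proposals. We work with a normalized model in which the wanted sources satisfy $\|\mathbf a_j\|^2\ge\rho/2$. For an output $y=\mathbf u^T\mathbf x$ and even $p\ge4$, we use the cross-cumulant matrices

$$\mathbf H_p(\mathbf u)=Cum(\mathbf x,\mathbf x^T,\underbrace{y,\dots,y}_{p-2})=\sum_i\kappa_p(s_i)(\mathbf a_i^T\mathbf u)^{p-2}\mathbf a_i\mathbf a_i^T. \tag{12}$$

### 4.1. Choice of the initial filters

Let P be the least even integer above $C_1\rho^{-1}\log^2(2/\rho)$, where $C_1=C_1(K,\nu_0)$ is large. Under the additional assumption at the end of Theorem 1, use $C_1/\rho$ instead. Put

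$$\theta_p=p!\,2^{-p}P^{1-p/2},\qquad \sigma=\frac1{40D^2\sqrt P}.$$

The first lemma, proved in Appendix B, limits the number of cumulants that interference can cancel.

**Lemma 1.** *For each wanted source there is an even $p\in[4,P]$ with $|\kappa_p(\bar{\mathbf a}_j^T\mathbf x)|\ge\theta_p$.*

A *trial* draws a uniformly distributed unit vector $\mathbf w$. For each even $p\in[4,P]$, it forms a symmetric estimate of $\mathbf H_p(\mathbf w)$ with error at most $\theta_p(4\sqrt M)^{2-p}/20$. It returns orthonormal eigenvectors for the $\min(M,\lfloor\sigma^{-2}\rfloor)$ eigenvalues of largest modulus. As in [13], the analysis waits for an unusually favorable random contraction.

**Lemma 2.** *For each wanted source, with probability at least $cM^{-C_2P}$ a trial returns a vector $\mathbf v$ with $|\mathbf v^T\mathbf a_j|\ge c$. Here $C_2$ depends only on K, and $c>0$ only on $K,\nu_0,\rho$.*

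**Proof.** Write $\bar{\mathbf a}=\bar{\mathbf a}_j$ and take p from Lemma 1. The set $I=\{i:|\mathbf a_i^T\bar{\mathbf a}|>\sigma\}$ has at most $\sigma^{-2}$ elements. Let V be the span of $\bar{\mathbf a}$ and the columns in I. Represent $\mathbf w$ as the direction of $\mathbf u=\boldsymbol\xi/t$, where $\boldsymbol\xi$ is standard Gaussian and $t^2=8\sigma^{-2}\log(8M)$.

For a fixed $\gamma\le\sigma/2$, the event $\|\Pi_V\mathbf u-\bar{\mathbf a}\|\le\gamma$ has probability at least $c'e^{-2t^2}$, because V has bounded dimension. This is at least $2cM^{-C_2P}$.

Independently, with probability at least 1/2,

$$\max_i|\mathbf a_i^T\Pi_{V^\perp}\mathbf u|\le\sigma/2,\qquad\|\Pi_{V^\perp}\boldsymbol\xi\|\le2\sqrt M .$$

The second inequality fails with probability at most 1/4 by Markov's inequality. The first fails with probability at most

$$\sum_i2\exp\Big(-\frac{\log(8M)}{\|\mathbf a_i\|^2}\Big)\le\sum_i\frac{2\|\mathbf a_i\|^2}{8M}\le\frac14,$$

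whatever the number of sources.

On these events $\|\mathbf u\|\le4\sqrt M$. Moreover, $|\mathbf a_i^T(\mathbf u-\bar{\mathbf a})|\le\gamma$ on I, and $|\mathbf a_i^T\mathbf u|\le2\sigma$ outside I. The choice of σ gives

$$p!\,D^p(2\sigma)^{p-2}=4D^2(10D)^{2-p}\theta_p\le\theta_p/20 .$$

Let $\mathbf H^*$ be the part of $\mathbf H_p(\bar{\mathbf a})$ contributed by I. By (5), both $\mathbf H_p(\bar{\mathbf a})$ and $\mathbf H_p(\mathbf u)$ lie within $\theta_p/20$ of $\mathbf H^*$, provided γ is small in terms of K and P.

Let $\hat{\mathbf H}$ be the estimate multiplied by $\|\mathbf u\|^{p-2}$. It lies within $\theta_p/10$ of $\mathbf H^*$, which has rank at most $\sigma^{-2}$. Thus the discarded eigenvalues have modulus at most $\theta_p/10$. On the other hand, $|\bar{\mathbf a}^T\hat{\mathbf H}\bar{\mathbf a}|\ge3\theta_p/4$ and $\|\hat{\mathbf H}\|\le2\,p!\,D^p$. Some retained eigenvector therefore satisfies $(\mathbf v^T\bar{\mathbf a})^2\ge\theta_p\sigma^2/(4\,p!\,D^p)$. ∎

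### 4.2. Reduction to a subspace of bounded dimension

**Lemma 3.** *For every $\mu>0$ there are $P'$, $\lambda>0$ and d, depending only on μ and K, with the following property. In a normalized model, let $\mathbf u$ be a unit vector and let $\hat{\mathbf H}_p$ be symmetric matrices within λ/2 of $\mathbf H_p(\mathbf u)$, for even $p\in[4,P']$. Let $W_\mu(\mathbf u)$ be the span of $\mathbf u$ and of their eigenvectors whose eigenvalues exceed λ in modulus. Then $\dim W_\mu(\mathbf u)\le d$, and*

$$|\mathbf a_j^T\mathbf u|\ge\mu,\quad\nu(s_j)\ge\mu\quad\Longrightarrow\quad\operatorname{dist}(\mathbf a_j,W_\mu(\mathbf u))\le\mu .$$

**Proof.** By (4), (5) and (12), the nuclear norm of $\mathbf H_p(\mathbf u)$ is at most $p!\,D^p$. Thus $\hat{\mathbf H}_p$ contributes at most $2\,p!\,D^p/\lambda$ dimensions, which determines d.

Suppose that the implication fails along a sequence with $P'\to\infty$ and $\lambda\to0$. Choose a unit vector $\mathbf b\perp W_\mu(\mathbf u)$ with $|\mathbf a_j^T\mathbf b|>\mu$. With $g_i=|\mathbf a_i^T\mathbf u|$ and $b_i=|\mathbf a_i^T\mathbf b|$,

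$$\Big|\sum_i\kappa_p(s_i)g_i^{p-2}b_i^2\Big|\le2\lambda,\qquad 4\le p\le P'.$$

Order the terms by decreasing $g_i$. Then $j\le\mu^{-2}$, and the terms beyond the nth contribute at most $p!\,D^p/n$. We can therefore pass to a limit in which all these sums vanish and $g_j,b_j,\nu(s_j)\ge\mu$.

Keep the terms with $b_ig_i\ne0$ and put $\alpha_i=b_i^2/g_i^2$. Near the origin, $\sum_i\alpha_i\psi_i(g_iz)=\beta z^2$ for some β. By Lemma A.2, each $\phi_i$ is entire and of order at most two. By harmonic continuation,

$$\sum_i\alpha_i\log|\phi_i(g_iz)|=\beta\operatorname{Re}z^2$$

outside the locally finite set of zeros. At a zero the left side would tend to $-\infty$, so there are none. Hadamard's factorization theorem now makes $s_j$ Gaussian, a contradiction. ∎

### 4.3. The complete procedure

It is enough to reach accuracy 8ε, with $\varepsilon\le1/10$. The constants are chosen in the following order.

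Take η from Theorem 2. Take $d\ge2$ from Lemma 3 with $\mu=\varepsilon\eta$. Then take $P_d$ and $\delta=\delta_d$ from Theorem 2. Let $\mathcal T$ be the set of vectors of cumulants, of orders 4 to $P_d$, of all the models that can serve as first model in that theorem. This set is bounded, and we fix a finite δ/4-net $\mathcal T_0\subset\mathcal T$ in the maximum norm. Finally, choose $\zeta\le\varepsilon$ sufficiently small, and put $\mu_1=\min(c,\nu_0,\zeta\sqrt\rho/8)$ with c as in Lemma 2. None of these objects depends on M or on the mixture.

1. Symmetrize the data. Use a sample covariance matrix to change coordinates so that $(1-\varepsilon)\mathbf I\preceq\mathbf R\preceq\mathbf I$.
2. Run $\lceil CM^{C_2P+1}\rceil$ independent trials.
3. For each returned vector $\mathbf v$, compute $W_{\mu_1}(\mathbf v)$ and a ζ/2-net of its unit sphere.
4. For each $\mathbf u$ in these nets, compute $W=W_{\varepsilon\eta}(\mathbf u)$. Express $\Pi_W\mathbf x$ in an orthonormal basis that starts with $\mathbf u$, and pad it with zeros to dimension d. Estimate its cumulants of orders 4 to $P_d$ within δ/4. Accept $\mathbf u$ if the estimate lies within 3δ/4 of $\mathcal T_0$.
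5. Keep a maximal set of accepted vectors whose mutual distances, up to sign, exceed 5ε. Return them in the original coordinates.

The first step only fixes a scale. It is not assumed to make the mixing matrix orthogonal, so it does not introduce the bias discussed in [4].

## 5. Performance of the algorithm

**Proof of Theorem 1.** *Cost.* When $\mathbf R\preceq\mathbf I$, (4) gives $\psi_{\mathbf w^T\mathbf x}(t)\le D^2t^2/2$ for all unit vectors $\mathbf w$ and $|t|\le1/D$. Thus the moments of unit projections are bounded independently of the model.

Write a joint cumulant of p unit projections in terms of moments, and estimate each moment factor from a separate observation. Averaging n such estimates gives an unbiased estimator with variance at most $C_p/n$. The resulting estimate of $\mathbf H_p(\mathbf w)$ has mean square Frobenius error at most $C_pM^2/n$, and costs $O_p(nM^2)$ operations. The same error bound applies to the sample covariance of $\mathbf R^{-1/2}\mathbf x$, which justifies step 1.

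The algorithm requests $O(M^{C_2P+1})$ estimates. Each tolerance is at least a constant times $M^{-P/2}$. Use fresh observations for each request. By Chebyshev's inequality, all the tolerances are met with probability at least 0.95, at a total cost $CM^{C_3P}$ with $C_3=C_3(K)$. Orders above P occur only in steps 3 and 4, where they affect only the factor C. This proves the bounds on the cost.

*Change of coordinates.* After step 1 we have $(1-\varepsilon)\rho_j\le\|\mathbf a_j\|^2\le\rho_j$, and hence

$$\|\rho_j^{-1/2}\mathbf R^{-1}\mathbf a_j-\bar{\mathbf a}_j\|\le2\varepsilon .$$

A vector within 6ε of $\pm\bar{\mathbf a}_j$ therefore 8ε-extracts $s_j$.

*Property (a).* There are at most M/ρ wanted sources. By Lemma 2, if C is large then with probability at least 0.95 step 2 provides each of them with a vector satisfying $|\mathbf v^T\mathbf a_j|\ge c$. By Lemma 3, step 3 then produces $\mathbf u$ with $\|\mathbf u-\bar{\mathbf a}_j\|\le\zeta$.

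Since W contains $\mathbf u$, the vector $\Pi_W\mathbf a_j$ has squared norm at least ρ/4 and makes an angle $O(\zeta)$ with $\mathbf u$. Rotating the projected model through this angle gives a model whose cumulant vector belongs to $\mathcal T$. For small ζ the rotation changes these cumulants by at most δ/4. Thus $\mathbf u$ is accepted, and step 5 keeps a vector within 6ε of $\pm\bar{\mathbf a}_j$.

*Property (b).* If $\mathbf u$ is accepted, the true cumulants of the projected model are within δ of a point of $\mathcal T$. By Theorem 2, some source has $\nu(s_i)>\eta$, $g_i=|\mathbf a_i^T\mathbf u|>\eta$ and

$$\|\Pi_W\mathbf a_i-(\mathbf a_i^T\mathbf u)\mathbf u\|<\varepsilon g_i .$$

Lemma 3 applies to this source and gives $\|\mathbf a_i-\Pi_W\mathbf a_i\|\le\varepsilon\eta<\varepsilon g_i$. Hence $\mathbf u$ lies within 2ε of $\pm\bar{\mathbf a}_i$, and $\rho_i\ge\eta^2$. The separation imposed in step 5 prevents two filters from being assigned the same source. Decreasing η, also to undo the symmetrization, completes the proof. ∎

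## 6. Optimality of the cumulant order

The algorithms of [4] use cumulants whose orders are chosen from the source distributions alone. We now show that no such choice gives uniform performance at every SINR.

A *statistical query algorithm* with tolerance τ accesses the data by requesting expectations of functions $\chi:\mathbb R^M\to[-1,1]$, which are answered with arbitrary errors of size at most τ. This is the accuracy of averages over about $\tau^{-2}$ observations.

**Theorem 3.** *There are absolute constants $K,\nu_0,c>0$ such that, for every integer $m\ge2$ and every unit vector $\mathbf v\in\mathbb R^M$, there is a model (1) with the following properties. It has $\mathbf R=\mathbf I$ and two sources, which belong to $\mathcal S_K$ and satisfy $\phi_j(t)\le e^{K^2t^2}$. Moreover $\nu(s_1)\ge\nu_0$, $\rho_1\ge1/(137m)$ and $\hat s_1=\mathbf v^T\mathbf x$, and:*

*(i) All the cumulants of $\mathbf x$ of orders $3,\dots,2m-1$ vanish.*

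*(ii) Let M be large in terms of m. Suppose that a statistical query algorithm with tolerance $2M^{-m/4}$ returns, for every $\mathbf v$ and with probability at least 1/2, a list containing a filter that 1/2-extracts $s_1$. Then its worst-case number of queries plus its list length is at least $e^{c\sqrt M}$.*

**Proof.** Put $r=1/(408m)$. Appendix C shows that

$$e^{rz^2/2}(1+rz^2)\qquad\text{and}\qquad e^{z^2/2}\Big(\sum_{k=0}^{m-1}(-rz^2)^k+(6rz^2)^m\Big) \tag{13}$$

are moment generating functions, and that the standardized variables satisfy the conditions on the sources. Let $X_1,X_2$ be independent variables with these distributions. Their variances are $3r$ and $1-2r$. Set

$$\mathbf x=\mathbf v\,\frac{X_1+X_2}{\sqrt{1+r}}+\mathbf e,\qquad E[\mathbf{ee}^T]=\mathbf I-\mathbf{vv}^T .$$

Then $\mathbf R=\mathbf I$ and $\rho_1=3r/(1+r)\ge1/(137m)$.

The product of the polynomials in (13) is $1-(-rz^2)^m+(6rz^2)^m(1+rz^2)$, which proves (i). It also shows that the density of $\mathbf x$ with respect to the standard Gaussian distribution is $1+L_{\mathbf v}$, where

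$$L_{\mathbf v}=b_1He_{2m}(\mathbf v^T\mathbf x)+b_2He_{2m+2}(\mathbf v^T\mathbf x),\qquad |b_1|\le2(6r)^m,\quad|b_2|\le(6r)^{m+1}.$$

Here $He_n$ denotes the monic Hermite polynomials. Since $b_1^2(2m)!+b_2^2(2m+2)!\le1$, the Gaussian inner products satisfy $0\le\langle L_{\mathbf v},L_{\mathbf v'}\rangle\le(\mathbf v^T\mathbf v')^{2m}$.

The rest is the correlation argument used in [6]. A random choice gives a set $\mathcal V$ of at least $e^{2c\sqrt M}$ unit vectors with $|\mathbf v^T\mathbf v'|\le M^{-1/4}$ for distinct members. Suppose that $|\langle\chi,L_{\mathbf v}\rangle|>2M^{-m/4}$ for k of them. The Cauchy–Schwarz inequality gives $4k^2M^{-m/2}\le k+k^2M^{-m/2}$, so $k\le M^{m/2}$.

Answer each query with its Gaussian expectation whenever this is allowed. Fix the random choices of an algorithm that makes n queries. It returns the same list for all but $nM^{m/2}$ vectors of $\mathcal V$, and each filter is within 1/2 of at most one pair $\pm\mathbf v$. Averaging over the random choices, a list of length l requires $nM^{m/2}+l\ge|\mathcal V|/2$. This proves (ii). ∎

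Thus, for small ρ, efficient statistical query algorithms need the precision that corresponds to $M^{\Omega(1/\rho)}$ observations. This matches the exponent of Theorem 1 up to a constant factor when the wanted sources have Gaussian-type tails, and up to $\log^2(2/\rho)$ in general.

## 7. Conclusions

For real independent sources with uniformly exponential tails, a form of uniform performance survives in Gaussian noise. If an informed linear receiver can estimate a sufficiently non-Gaussian source at a fixed positive SINR, a blind receiver can reproduce that estimate to any fixed accuracy. The cost is polynomial in the number of sensors and does not depend on the conditioning, the noise covariance or the number of interferers. The cumulant order has to grow at least in inverse proportion to the SINR.

The algorithm is a theoretical construction. The constants C and η and the table $\mathcal T_0$ come from compactness arguments, and their dependence on the accuracy remains to be determined. We have not treated complex sources, dependent observations or heavier tails.

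## Appendix A. Properties of the generating functions

**Lemma A.1.** *If X is symmetric and $\phi_X(\Delta)<\infty$ for some $\Delta>0$, then*

$$\int_{-T}^Tf_X(t)\,dt\le\Delta\,e^{\pi T/\Delta}\,\psi_X(\Delta). \tag{A.1}$$

*In particular, for symmetric $s\in\mathcal S_K$ and $\ell>0$,*

$$\int_{-T}^Tf_s(\ell t)\,dt\le12D^2\ell^2T^3e^{\pi D\ell T}. \tag{A.2}$$

**Proof.** In the strip $0\le\operatorname{Re}z\le\Delta$ we have $|\phi_X|\le\phi_X(\Delta)$. The Poisson inequality for this strip gives

$$0\le\psi_X(\Delta/2)\le\int_{\mathbb R}\frac{\psi_X(\Delta)-f_X(t)}{2\Delta\cosh(\pi t/\Delta)}\,dt .$$

Since $\int dt/\cosh(\pi t/\Delta)=\Delta$, (A.1) follows. For (A.2), take $\Delta=\min(T,1/(D\ell))$ and use (4). ∎

The next lemma and its proof are a version of Linnik's theorem on α-decompositions [12].

**Lemma A.2.** *Let $s_i\in\mathcal S_K$ be symmetric, $\alpha_i\ge0$, $0<\ell_i\le1$ and $\sum_i\alpha_i\ell_i^2<\infty$, with $\ell_i\to0$ if the family is infinite. Suppose that $\Psi(z)=\sum_i\alpha_i\psi_i(\ell_iz)$, defined near the origin, extends analytically to $|z|<R$. Then, for $0\le x<R$, the terms with $\alpha_i>0$ are finite at x and their sum is $\Psi(x)$.*

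**Proof.** By (4), the terms with $\ell_i\le1/(DR)$ form a series that converges uniformly in the disc. Remove them, and also the terms with zero weight. A finite family remains, and after multiplying by a constant we may assume $\alpha_i\ge1$.

Write $\Phi_i(z)=\phi_i(\ell_iz)$. Let $x_0$ be the supremum of the points at which all the $\Phi_i$ are finite. The identity holds on $[0,x_0)$ by analyticity. Suppose that $x_0<R$, and put $r=(R-x_0)/2$. For $0\le x<x_0$, the function

$$G_i(z)=\Phi_i(x+z)\Phi_i(x-z)/\Phi_i(x)^2$$

is the moment generating function of a symmetric variable, so its Taylor coefficients are nonnegative. Near the origin $\prod_iG_i^{\alpha_i}=e^{\Theta}$, where $\Theta(z)=\Psi(x+z)+\Psi(x-z)-2\Psi(x)$. We have $|\Theta|\le B$ on $|z|\le r$, with B independent of x.

In the expansion $G_i^{n\alpha_i}=\sum_k\binom{n\alpha_i}{k}(G_i-1)^k$, only the terms with $k\le n$ contribute to degrees up to 2n. Their binomial coefficients are nonnegative. Hence the coefficient of $z^{2n}$ in $G_i$ is at most that of $e^{n\Theta}$, and thus at most $e^{nB}r^{-2n}$.

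It follows that $\Phi_i(x+t)<\infty$ for $0\le t<re^{-B/2}$. Letting x approach $x_0$ gives a contradiction. ∎

The last lemma is a quantitative form of the theorems of Marcinkiewicz and Ostrovskii [12]. Estimates of this kind, and the reflection used in the proof, are found in [7,8,14].

**Lemma A.3.** *Let X have variance at most one, and let $\phi_X$ be entire. Suppose that $0<|\phi_X|\le e^B$ on $|z|\le L$, where $L\ge1$ and $B\ge3$. Then*

$$|\kappa_p(X)|\le203\,p!\,\Big(\frac{32\log B}{L}\Big)^{p-2},\qquad p\ge3.$$

**Proof.** Write $\psi=\psi_X$. The Borel–Carathéodory inequality gives $|\psi|\le2B$ on $|z|\le L/2$, so $|\psi''|\le64B$ on $|z|\le L/4$. There, the function $U(x,y)=\operatorname{Re}\psi(x+\mathrm iy)$ satisfies $|U_y|\le64B|y|$ and $U(x,y)\le U(x,0)$.

Let $r=L/(32\log B)$ and $0<a\le r$. On the rectangle $|x|\le L/8$, $0\le y\le a$, consider the harmonic function

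$$U(x,y)-U(x,2a-y)+128Ba^2\cos\frac{\pi y}{2a}\cdot\frac{\cosh(\pi x/(2a))}{\cosh(\pi L/(16a))}.$$

It is nonnegative for $y=0$ and zero for $y=a$. It is also nonnegative on the vertical sides, because $|U(x,y)-U(x,2a-y)|\le128Ba(a-y)$. It is therefore nonnegative throughout, and its y-derivative at $y=a$ is nonpositive.

For $|x|\le r$ the ratio of the hyperbolic cosines is at most $2/B$. Hence $\operatorname{Im}\psi'(x+\mathrm ia)\ge-64\pi a$. The function $G(z)=\psi'(z)+64\pi z=\sum_nG_nz^n$ thus has real coefficients, and a nonnegative imaginary part on the upper half of $|z|\le r$. For $n\ge1$,

$$G_nr^n=\frac2\pi\int_0^\pi\operatorname{Im}G(re^{\mathrm i\vartheta})\sin n\vartheta\,d\vartheta .$$

Since $|\sin n\vartheta|\le n\sin\vartheta$, we get $|G_n|\le nG_1r^{1-n}$. Finally, $G_1\le203$ and $G_{p-1}=\kappa_p(X)/(p-1)!$. ∎

## Appendix B. Proof of Lemma 1

We use truncation, as in Sapogov's stability estimate for Cramér's theorem [12]. Write $y=\bar{\mathbf a}_j^T\mathbf x=gs+Z$, where $s=s_j$, $\rho/2\le g^2\le1$, and Z is symmetric and independent of s.

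Suppose that the lemma fails. Then $h(z)=\sum_{p=2}^P\kappa_p(y)z^p/p!$ satisfies $|h(z)|\le|z|^2$ on $|z|\le\sqrt P$. By Cauchy's inequality, the nth Taylor coefficient of $e^h$ has modulus at most $e^PP^{-n/2}$. For $n\le P$ this coefficient is $E[y^n]/n!$. Hence the $L^P$ norm of y is at most $e\sqrt P$. By Jensen's inequality the same holds for $gs$ and Z.

Replace $gs$ and Z by zero whenever their respective moduli exceed $e^5\sqrt P$. Call the results $gs'$ and $Z'$, and let $y'=gs'+Z'$. The probability that $y'\ne y$ is at most $2e^{-4P}$. By the Cauchy–Schwarz inequality,

$$|E[y^n]-E[y'^n]|\le3(2e\sqrt P)^ne^{-2P},\qquad n\le P/2.$$

Put $c_0=e^{-12}$. For $|z|\le c_0\sqrt P$, it follows that

$$|\phi_{y'}(z)-e^{h(z)}|\le3e^{-2P+2ec_0P}+\sum_{n>P/2}\big((4e^6c_0)^n+e^Pc_0^n\big)<e^{-P}\le|e^{h(z)}|.$$

Thus $\phi_{y'}=\phi_{gs'}\phi_{Z'}$ has no zeros in this disc. Consequently $\phi_{s'}$ has none in $|z|\le L=c_0\sqrt{\rho P/2}$.

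The truncation gives $|\phi_{s'}|\le e^P$ there, so Lemma A.3 applies with $B=P$. If $\phi_s(t)\le e^{K^2t^2}$, symmetry gives $|\phi_{s'}(z)|\le\phi_s(|z|)$, and we can take $B=K^2L^2$ instead. With the respective choices of P, we have $L\to\infty$ and $(\log B)/L\to0$ as $C_1\to\infty$, uniformly in ρ. Every fixed cumulant of $s'$ of order at least three then tends to zero.

The variable $s'$ is s truncated at a level greater than $\sqrt P$. The tail bound therefore shows that the same cumulants of s tend to zero. By compactness, however, there are $p_0$ and $\kappa_0>0$, depending only on K and $\nu_0$, such that $\max_{3\le p\le p_0}|\kappa_p(s)|\ge\kappa_0$. This is a contradiction for large $C_1$. ∎

## Appendix C. The sources of Theorem 3

Let φ be the standard Gaussian density. The function $\varphi(x)He_n(x)$ has Laplace transform $z^ne^{z^2/2}$. The first function in (13) therefore belongs to $\sqrt r\,Y$, where Y has density $x^2\varphi(x)$. After standardization this is one fixed non-Gaussian distribution with Gaussian-type tails.

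For the second function we must show that

$$1+\sum_{k=1}^{m-1}(-r)^kHe_{2k}(x)+(6r)^mHe_{2m}(x)\ge0. \tag{C.1}$$

Put $w=r(x^2+m)$. We have $He_{2k}(x)=E[(x+\mathrm i\xi)^{2k}]$ with ξ standard Gaussian, and $E[\xi^{2k}]\le k^k$. Minkowski's inequality then gives $r^k|He_{2k}(x)|\le w^k$ for $k\le m$.

If $x^2\le16m$, then $w\le1/24$, and the left side of (C.1) is at least $1-1/23-1/4$.

Now let $x^2>16m$. The squares of the zeros of $He_{2m}$ are at most 8m, so the last term is at least $(3rx^2)^m\ge(2w)^m$. The middle sum has modulus at most $\max(1,(2w)^m)$. This proves (C.1).

Finally, $6r\le1/m$, so for real z the polynomial in the second function of (13) is at most $\sum_{k=0}^m(z^2/m)^k\le e^{z^2}$. Hence $\phi_{X_2}(z)\le e^{3z^2/2}$. Since the variance of $X_2$ exceeds 1/2, the tail conditions hold with an absolute constant K.
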